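# Reward Timing Separates Polynomial from Exponential Policy Learning in Closed-Loop Linear-Gaussian Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

In a solvable open-loop model of target pursuit, Vastola and Rajan found that temporal reward sparsity is nearly harmless. We determine its cost for sampled REINFORCE in a closed-loop version of the task. The plant is any uniformly stabilizable linear-Gaussian system, and the agent learns a separate affine feedback law at each time step. Episodes continue with a probability that is a Gaussian function of the tracking error and the control. The target is assumed wide enough to be tracked, with a plant-dependent margin.

Our main theorem concerns a reward for every step survived, together with a small effort cost. Plain REINFORCE, started from zero, then learns the task in a number of episodes polynomial in the horizon, dimension and target width, even for unstable plants. It needs no stabilizing initialization, discount schedule, projection or critic.

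Spacing the rewards $\Delta$ steps apart has a price set by the plant's topological entropy $h$. For a fixed time-invariant plant without drift or effort cost, about $e^{h\Delta}$ episodes are necessary, and a staged version of REINFORCE attains this exponent. On randomly rotating plants, nearly the same exponent binds every learner whose policies ignore the plant until the first reward.

## 1 Introduction

Rewards can be hard to find because few behaviors earn them (*spatial sparsity*) or because they are paid infrequently (*temporal sparsity*). Vastola and Rajan (2026) separated these two difficulties in a model of pursuit. Their learning time grows exponentially with the squared initial distance to the target, but does not depend on the number of time steps. They also argued that learning dynamics can supply an implicit curriculum which removes the exponential slowdown.

Their analysis concerns averaged updates of an open-loop policy that drives an integrator, and they name closed-loop control as a setting it does not cover. That setting is where waiting for a reward should hurt most. When a robot balances or chases something, uncorrected errors compound. Practitioners therefore end failed episodes early and reward the agent for each step it lasts (Barto et al., 1983; Peng et al., 2018).

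Does this recipe suffice for learning from scratch? What is lost when rewards come less often? The theory of policy gradients for linear control does not answer these questions. Its standard guarantees use dense quadratic costs, and they either depend on the initial policy's cost (Fazel et al., 2018; Hambly et al., 2021) or solve a designed sequence of easier problems (Perdomo et al., 2021; Zhang and Başar, 2023).

We answer both questions for the linear-Gaussian tasks of Sec. 2, under its stabilizability and target-width assumptions. All of our learning times count sampled episodes.

- **Sparse rewards produce plateaus but no traps.** Without an effort cost, every stationary point solves the task, for any reward schedule that includes the last step. With only a terminal reward, the learning time is the inverse initial success probability, up to a polynomial factor. (Sec. 3)
- **Entropy sets the price of temporal sparsity.** For time-invariant plants without drift or effort cost, a reward gap $\Delta$ forces about $e^{h\Delta}$ episodes. An explicit curriculum attains this exponent. (Sec. 4)
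- **Per-step rewards yield an implicit curriculum.** With a reward at every step and a small effort cost, unmodified REINFORCE learns in polynomially many episodes. The plant may be unstable, underactuated, drifting and time-varying. This is our main result. (Sec. 5)

## 2 Mathematical formulation

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The symbol $O(\cdot)$ hides only absolute constants.

**Task structure.** An episode has at most $M$ steps. The tracking error $x_t\in\mathbb R^n$ and control $u_t\in\mathbb R^m$ obey
$$x_1=w_1,\qquad x_{t+1}=A_tx_t+B_tu_t+c_t+w_{t+1},\qquad u_t=K_tx_t+b_t+\xi_t .$$
The process noises $w_t$ and exploration noises $\xi_t$ are independent standard Gaussians. The drift $c_t$ models target motion. The agent does not know $A_t$, $B_t$ or $c_t$. Put $D=n+m$, $y_t=(x_t,u_t)$, $\phi_t=(x_t,1)$ and $\theta_t=[K_t\ b_t]$.

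A large error or a large control is likely to end the episode. The agent survives step $t$ with probability $\exp(-\frac12y_t^TQ_ty_t)$. Let $\chi_t$ indicate survival of steps $1,\dots,t$, with $\chi_0=1$, and let $S_t(\theta)=\mathbb E\chi_t$. An episode *succeeds* if $\chi_M=1$.

**Reward structure.** Rewards are paid at a set of times $\mathcal T\subseteq\{1,\dots,M\}$ containing $M$. With effort coefficient $\alpha\ge0$, the return is
$$G=\sum_{t\in\mathcal T}\chi_t-\frac\alpha2\sum_{t=1}^M\chi_{t-1}|u_t|^2,\qquad J(\theta)=\mathbb E\,G .$$
Changing $\mathcal T$ changes temporal sparsity while leaving the environment and the definition of success fixed.

**Plant and target structure.** Fix $\epsilon\in(0,1/2]$. Throughout, we assume the following for some $\Lambda\ge2$ and some $R$, which plays the role of the squared target width.

**(A1) Stabilizability.** We have $\|[A_t\ B_t]\|\le\Lambda$ and $|c_t|\le\Lambda$. There are gains with $\|K_t^*\|\le\Lambda$ such that, for all $\tau\le s\le M$ and all vectors $d_t$, the solution of $x_\tau=d_\tau$, $x_{t+1}=(A_t+B_tK_t^*)x_t+d_{t+1}$ satisfies
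$$\sum_{t=\tau}^s|x_t|^2\le\Lambda^2\sum_{t=\tau}^s|d_t|^2 .$$

**(A2) Trackability.** We have $(\Lambda R)^{-1}I\preceq Q_t\preceq R^{-1}I$ and $R\ge C_0\Lambda^{20}DM/\epsilon$, where $C_0$ is a large absolute constant.

Every stabilizable time-invariant plant with bounded drift satisfies (A1) with $\Lambda$ independent of $M$. The gains $K_t^*$ appear only in the proofs.

The dependence of (A2) on $D$, $M$ and $\epsilon$ is necessary. Given the past, $y_t$ has a covariance of determinant one. Minkowski's determinant inequality then gives $S_M\le(1+1/(\Lambda R))^{-DM/2}$ for every $\theta$. Success with probability $1-\epsilon$ therefore requires $R=\Omega(DM/(\Lambda\epsilon))$.

**Policy learning dynamics.** *Plain REINFORCE* (Williams, 1992) starts from $\theta=0$ and uses a constant learning rate $\eta$. After each episode it sets
$$\theta_t\leftarrow\theta_t+\eta g_t,\qquad g_t=G\,\chi_{t-1}\,\xi_t\phi_t^T .$$
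The likelihood-ratio identity gives $\mathbb Eg=\nabla J$.

## 3 Sparse rewards produce plateaus but no traps

Feedback gains multiply along a trajectory, and the probability of success saturates at both ends of its range. Either effect could create bad local optima. Neither does.

**Theorem 1.** *Assume (A1), (A2) and $\alpha=0$.*

*(a) For every $\mathcal T\ni M$, every stationary point of $J$ has $S_M\ge1-\epsilon$.*

*(b) Let $\mathcal T=\{M\}$ and $p_{\rm hit}=S_M(0)$. At any learning rate, the first parameter change takes $1/p_{\rm hit}$ episodes in expectation. Conversely, for a suitable $\eta=R^{-O(1)}$ and $N_0=R^{O(1)}$, stop plain REINFORCE after its $N_0$-th reward. With probability at least $1-\epsilon$, it uses at most $R^{O(1)}/p_{\rm hit}$ episodes and returns a policy with $S_M\ge1-\epsilon$.*

**To first order, closed-loop learning can imitate open-loop learning.** Run the stabilizing gains $K^*_t$ on the same noise that the agent receives, and call the result the *shadow trajectory*. Added inputs can move the agent's trajectory straight toward its shadow. These inputs depend on the whole noise history, so the policy cannot produce them. However, only their conditional means given the current state and survival affect the derivative of $S_t$. These conditional means are affine in the state, so they define a direction in parameter space (Appendix B).

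**The plateau can be exponentially long.** Take $A_t=B_t=I$ and $Q_t=I/R$, and let the target move at a constant unit velocity. At $\theta=0$, the error $x_M$ has a mean of length $M-1$ and covariance $(2M-1)I$. Hence
$$p_{\rm hit}\le\exp\Big(-\frac{(M-1)^2}{2(R+2M-1)}\Big).\tag{1}$$
Fix $D$ and $\epsilon$, and take the smallest $R$ that (A2) allows. Then (1) is exponentially small in $M$. This is the counterpart of the spatial slowdown of Vastola and Rajan. Sec. 5 removes it by changing the reward schedule and adding a small effort cost.

## 4 Entropy sets the price of temporal sparsity

We now isolate the effect of compounding errors. Call the task *centered* if $c_t=0$ and the biases are held at $b_t=0$. Let $\mathcal T=\{\Delta,2\Delta,\dots,M\}$, where $\Delta$ divides $M$. The topological entropy of a time-invariant plant $(A,B)$ is
$$h=\sum_{i=1}^n\log\max(1,|\lambda_i(A)|).$$

**An explicit curriculum attains the exponent.** *Staged REINFORCE* has stages $j=1,\dots,M/\Delta$. Stage $j$ cuts episodes at time $j\Delta$ and uses only the reward paid at that time. It uses the learning rate of Theorem 1(b) and ends after $N_0$ rewards. For $\Delta=M$, this is plain REINFORCE.

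**Theorem 2.** *Assume (A1), (A2) and $\alpha=0$, and let the task be centered with a time-invariant plant.*

*(a) Plain and staged REINFORCE receive a reward within $N$ episodes with probability at most $NR^ne^{-h\Delta}$.*

*(b) For each $\delta\in(0,1]$ there is $R_0(A,B,\delta)$ such that the following holds when $R\ge R_0$. With probability at least $1-\epsilon$, staged REINFORCE returns a policy with $S_M\ge1-\epsilon$ within*
$$R^{\,n+O(1)}\,e^{(h+\delta)\Delta}\quad\text{episodes.}$$

*(c) For a suitable constant learning rate and some $N=R^{O(D\Delta)}$, the expected fraction of successes among the first $N$ episodes of plain REINFORCE is at least $1-\epsilon$.*

For a fixed plant, suppose $\Delta/\log R\to\infty$. Then the learning time of staged REINFORCE is $e^{(h+o(1))\Delta}$. An integrator has $h=0$, which agrees with the mild effect of temporal sparsity that Vastola and Rajan observed.

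**Better exploration does not remove the price.** Call a learner *reward-driven* if the policies it uses, up to and including its first rewarded episode, are chosen without reference to the plant. These policies may be nonlinear and randomized, and may use the entire history of the current episode.

**Theorem 3.** *Let $n=m\ge3$, $\lambda>1$, $B_t=I$, $c_t=0$, $Q_t=I/R$ and $\alpha=0$. Let $A_t=\lambda O_t$, where the $O_t$ are independent Haar-distributed orthogonal matrices drawn once before training. Every reward-driven learner receives a reward within $N$ episodes with probability at most*
$$N\big(\sqrt R\,\lambda^{1-\Delta}\big)^{n-2},$$
*where the probability includes the draw of the plant.*

These plants satisfy (A1) with $\Lambda=\lambda+1$ and $K_t^*=-A_t$. They expand volume at rate $h=n\log\lambda$, so the exponent in Theorem 3 is $(1-2/n)h\Delta$. Thus **instability turns the time between rewards into an exponential slowdown.**

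## 5 Per-step rewards yield an implicit curriculum

Theorem 2 leaves two shortcomings. Its sharp bound needs a curriculum, and its upper bounds grow exponentially with dimension. Per-step rewards and a small effort cost remove both.

**Theorem 4.** *There are absolute constants $C_1,C_2,C_3$ with the following property. Assume (A1) and (A2), and set*
$$\mathcal T=\{1,\dots,M\},\qquad\alpha=R^{-C_1},\qquad\eta=R^{-C_2},\qquad N=\lceil R^{C_3}\rceil .$$
*Then the expected fraction of successes among the first $N$ episodes of plain REINFORCE is at least $1-\epsilon$.*

At the smallest width allowed by (A2), $N$ is polynomial in $M$, $D$, $\Lambda$ and $1/\epsilon$. The bound does not involve $p_{\rm hit}$. It applies to the moving target in (1) and to the plants of Theorem 3.

**Learning can always proceed at a frontier.** Define the frontier as the first time at which failure has become appreciable. Shadowing the stabilizing controller from a suitable time at or before the frontier increases the return. The frontier plays the role of the current stage of a curriculum, although the algorithm never computes it.

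**Effort supplies a gradient when survival does not.** Survival can fall from almost one to almost zero in a single step, leaving almost no reward gradient. We show that this requires a large control at that step. The agent pays for that control before it is eliminated, so the effort gradient stays visible. The speedup in the horizon does not come from effort alone: for a fixed centered plant, Theorem 2(c) with $\Delta=1$ is already polynomial in $R$ at $\alpha=0$.

**Early termination keeps learning in the linear regime.**

**Corollary 5.** *Theorem 4 remains true if a measurable term $\nu_t(y_t)$ with $|\nu_t(y)|\le R^{-C_4}|y|^2$ is added to $x_{t+1}$, where $C_4$ is an absolute constant.*

For example, take a nonlinear plant with bounded second derivatives and a reference state-control trajectory whose linearization satisfies (A1). Measure deviations from the reference in units of the noise level $\sigma$. The nonlinear remainder is then at most a constant times $\sigma|y|^2$, so the corollary applies once $\sigma$ is polynomially small.

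In this model, therefore, **rewarding survival makes plain REINFORCE polynomially efficient from scratch.**

## 6 Discussion

The same pursuit environment can take exponentially or polynomially many episodes to learn, depending on when rewards are paid. Drift and instability both turn elapsed time into distance from the target. Frequent rewards let the agent learn before that distance accumulates.

**Policy gradients for control.** Polynomial guarantees without a stabilizing initial gain are known for quadratic costs. One approach anneals a discount factor (Perdomo et al., 2021; see also Lamperski, 2020, and Zhao et al., 2021). Another optimizes one time step at a time, backward (Zhang and Başar, 2023; Neshaei Moghaddam et al., 2025). Staged REINFORCE is in the same spirit. Theorem 4 instead uses one fixed return and updates all parameters together. The nonlinear result of Perdomo et al. needs a simulator with damped dynamics, whereas Corollary 5 uses the plant itself. Those works obtain a single infinite-horizon gain, which we do not.

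Our $S_M$ is the risk-seeking exponential criterion of Jacobson (1973). Zhang et al. (2021) study policy gradients for its risk-averse counterpart. The entropy $h$ is also the threshold in data-rate theorems for stabilization (Nair and Evans, 2004; Tatikonda and Mitter, 2004).

**Implicit curricula elsewhere.** Huang et al. (2026) and Ran-Milo et al. (2026) prove that easy instances let transformers learn particular reasoning tasks from outcome rewards. Mousavi-Hosseini and Erdogdu (2026) separate outcome from process rewards for autoregressive models with a unique correct response. Their process reward certifies each action. A survival reward does not, since an action can be survived now and cause failure much later.

**Origins of the proof.** Working with closed-loop responses goes back to Youla et al. (1976) and underlies system level synthesis (Anderson et al., 2019). Furieri and Kamgarpour (2019) use such a reparameterization to analyze gradient descent. Replacing a history-dependent input by its conditional mean is a Markovian projection in the spirit of Gyöngy (1986). Our calculation (3) is a trajectory-space form of the hitting-probability derivatives of Vastola and Rajan. Appendix D adapts the standard nonconvex stochastic gradient argument (Ghadimi and Lan, 2013).

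**Limitations.** We assume full state observation, nondegenerate Gaussian noise, and a Gaussian survival probability that involves the control. Hard boundaries and parameters shared across time steps are not covered. The polynomial degrees and constants are large and unoptimized. For $1<\Delta<M$, we do not know whether plain REINFORCE attains the exponent $h\Delta$. The lower bounds take $\alpha=0$, and they do not apply to learners that fit a model or build their own reward from episode lengths.

## A Moments of surviving trajectories

For the analysis, we continue every trajectory to time $M$ after termination. Let $\omega$ collect all the noises, and define
$$z_t=Q_t^{1/2}y_t,\qquad H_t=-\log S_t,\qquad \ell_t=H_t-H_{t-1},\qquad U_t=\mathbb E[\chi_{t-1}|u_t|^2].$$
Set $\ell_0=0$ and $U_{M+1}=0$. Then $J=J_0-\frac\alpha2\sum_tU_t$, where $J_0=\sum_{s\in\mathcal T}S_s$.

Let $\mathbb P_s$ be the law of the trajectory given $\chi_s=1$, with expectation $\mathbb E_s$. Its density with respect to $\mathbb P_0$ is $\exp(H_s-\frac12\sum_{t\le s}|z_t|^2)$. So $\mathbb P_s$ is Gaussian, and the noises after time $s$ remain independent standard Gaussians.

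We use two small constants,
$$\gamma=\frac{\epsilon}{2^{10}\Lambda^7},\qquad\beta=\frac{72\Lambda^6D}{R},\qquad\text{which satisfy}\qquad\Lambda^7\beta M\le2^{-10}\gamma\tag{2}$$
whenever $C_0\ge2^{27}$. None of the exponents below depends on $C_0$, which is chosen last. A quantity is *polynomially bounded* if it is at most $(R+|\theta|)^{O(1)}$.

**Lemma 6.** *The following hold for all $\theta$ and $s$.*

1. *$\mathbb E_s\sum_{t\le s}|z_t|^2\le2H_s$ and $\mathbb E_s|\omega|^2\le DM+2H_s$. If $s\ge1$, then $\mathbb E_s|z_s|^2\le2\ell_s$.*
2. *$H_s\le\Lambda^2DM+|\theta|^2/2$.*
3. *Under $\mathbb P_s$, each fixed moment of $\omega$ and of $y_t$, $t\le s+1$, is polynomially bounded. So is each fixed moment of $g$, if $\alpha\le1$. The gradients and Hessians of $S_s$ and $U_{s+1}$, divided by $S_s$, are polynomially bounded.*
4. *In a centered task, $\mathbb E_s|\omega|^2\le DM$, and $\mathbb E_s|z_t|^2\le D$ for $t\le s$.*

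*Proof.* We have
$$0\le{\rm KL}(\mathbb P_s\|\mathbb P_0)=H_s-\tfrac12\mathbb E_s\sum_{t\le s}|z_t|^2,\qquad0\le{\rm KL}(\mathbb P_s\|\mathbb P_{s-1})=\ell_s-\tfrac12\mathbb E_s|z_s|^2 .$$
The first divergence is at least $|\mathbb E_s\omega|^2/2$. The Gaussian tilt leaves both $\omega$ and $z_{1:s}$ with covariance at most $I$. This proves item 1. It also proves item 4, because all means vanish in a centered task.

The map from $y_{1:s}$ to the corresponding noises is affine and triangular with unit diagonal. Therefore
$$S_s=(2\pi)^{-Ds/2}\int e^{-\mathcal E_s}\,dy_{1:s},\qquad\mathcal E_s=\tfrac12\sum_{t\le s}\big(|w_t|^2+|\xi_t|^2+|z_t|^2\big).$$
Apply Jensen's inequality with $y_{1:s}$ standard Gaussian, and use $|z_t|\le|y_t|$. Under that law, $\mathbb E(|w_t|^2+|\xi_t|^2)\le2\Lambda^2D+|\theta_t|^2$. This gives item 2.

Items 1 and 2 bound the second moments of $\omega$ and $y_{1:s}$, and one step of the dynamics bounds that of $y_{s+1}$. Gaussianity then bounds every fixed moment. Every term involving $y_t$ in $g$ carries a factor $\chi_{t-1}$, so Hölder's inequality bounds the moments of $g$.

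Finally, the log-density of $y_{1:s}$ under $\mathbb P_0$ has $\theta$-gradient $\psi_s=(\xi_t\phi_t^T)_{t\le s}$. Its Hessian has norm at most $\sum_{t\le s}|\phi_t|^2$. Hence $\nabla S_s=S_s\mathbb E_s\psi_s$ and $\nabla U_{s+1}=S_s\mathbb E_s[|u_{s+1}|^2\psi_{s+1}]$. These formulas and one further differentiation give the derivative bounds. ∎

## B An ascent direction at every unsuccessful policy

### B.1 The shadow trajectory

Fix $\tau\ge1$, and write $\mathbb E$ for $\mathbb E_{\tau-1}$ in this subsection. The shadow starts from $x_\tau^*=x_\tau$, uses the controls $u_t^*=K_t^*x_t^*+\xi_t$, and receives the same noises as the agent. For $s\ge\tau$, its cost is
$$\mathcal C_s=R^{-1}\sum_{t=\tau}^s\mathbb E|y_t^*|^2 .$$

**Lemma 7.** *We have $\mathcal C_s\le8\Lambda^7\ell_{\tau-1}+\frac\beta8(s-\tau+1)$. Moreover, there is a polynomially bounded direction $v$, with $v_t=0$ for $t<\tau$, such that*
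$$\partial_v\log S_s\ge\tfrac12\big(1-(S_s/S_{\tau-1})^2\big)-4\mathcal C_s$$
*for every $s\ge\tau$ with $\mathcal C_s\le1/16$. In a centered task, $v$ has no bias component.*

*Proof.* **Cost of the shadow.** By Lemma 6(1) and the dynamics,
$$\mathbb E|x_\tau|^2\le4\Lambda^3R\,\ell_{\tau-1}+2\Lambda^2D .$$
The shadow's disturbances $d_{t+1}=B_t\xi_t+c_t+w_{t+1}$ have $\mathbb E|d_{t+1}|^2\le2\Lambda^2D$. Also, $\mathbb E|y_t^*|^2\le2\Lambda^2\mathbb E|x_t^*|^2+m$. So (A1) gives
$$R\,\mathcal C_s\le2\Lambda^4\mathbb E|x_\tau|^2+5\Lambda^6D(s-\tau+1),$$
which proves the first claim.

**A history-dependent input.** For $t\ge\tau$, let $a_t=K_t^*x_t^*-\theta_t\phi_t^*$. By induction, adding $a_t$ to each of the agent's controls produces exactly the shadow trajectory. The trajectory is affine in such added inputs, with a deterministic linear part. Adding $\rho\tilde a_t$, where $\tilde a_t=a_t+\mathbb Ea_t$, therefore produces
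$$y+\rho(y^*-y)+\rho\,\mathbb E(y^*-y).$$

Write $z_{\tau:s}=\mu+\Phi\zeta$ and $z^*_{\tau:s}=\mu^*+\Phi^*\zeta$, with a common standard Gaussian vector $\zeta$. The derivatives in $\rho$ are $\dot\mu=2(\mu^*-\mu)$ and $\dot\Phi=\Phi^*-\Phi$. With $V=I+\Phi\Phi^T$, a Gaussian integral gives
$$\sigma:=S_s/S_{\tau-1}=(\det V)^{-1/2}\exp(-\tfrac12\mu^TV^{-1}\mu).$$
Let a hat denote left multiplication by $V^{-1/2}$. Differentiating at $\rho=0$,
$$\frac{d\log\sigma}{d\rho}=|\hat\Phi|^2-\langle\hat\Phi,\hat\Phi^*\rangle+2|\hat\mu|^2-2\langle\hat\mu,\hat\mu^*\rangle+\hat\mu^T(\hat\Phi^*-\hat\Phi)\hat\Phi^T\hat\mu .\tag{3}$$

We have $\|\hat\Phi\|\le1$ and $|\hat\Phi^*|^2+|\hat\mu^*|^2\le\mathcal C_s\le1/16$. The last term of (3) is thus at least $-\frac54|\hat\mu|^2$. Young's inequality gives
$$\langle\hat\Phi,\hat\Phi^*\rangle\le\tfrac12|\hat\Phi|^2+\tfrac12|\hat\Phi^*|^2,\qquad2\langle\hat\mu,\hat\mu^*\rangle\le\tfrac14|\hat\mu|^2+4|\hat\mu^*|^2 .$$
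So (3) is at least $\frac12(|\hat\Phi|^2+|\hat\mu|^2)-4\mathcal C_s$. This is at least the bound in the lemma, because
$$\sigma^2=\det(I-\hat\Phi\hat\Phi^T)\,e^{-|\hat\mu|^2}\ge1-|\hat\Phi|^2-|\hat\mu|^2 .$$

**Replacing the input by a parameter change.** Adding an input at time $t$ is the same as shifting $\xi_t$. Differentiate $\sigma=\mathbb E\exp(-\frac12\sum_{j=\tau}^s|z_j|^2)$ pathwise, and condition on the history up to $x_t$, which determines $\tilde a_t$. The Markov property gives
$$\frac{d\sigma}{d\rho}=\sum_{t=\tau}^s\frac{S_{t-1}}{S_{\tau-1}}\,\mathbb E_{t-1}\big[\tilde a_t^Tq_{t,s}(x_t)\big],\qquad q_{t,s}(x)=\mathbb E\Big[\nabla_{\xi_t}e^{-\frac12\sum_{j=t}^s|z_j|^2}\,\Big|\,x_t=x\Big].\tag{4}$$
The sum is unchanged if we replace $\tilde a_t$ by $\mathbb E_{t-1}[\tilde a_t\mid x_t]$. Since $\mathbb P_{t-1}$ is Gaussian, this conditional mean equals $v_t\phi_t$ for some matrix $v_t$, which does not depend on $s$.

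By the chain rule, the right side of (4) with $v_t\phi_t$ in place of $\tilde a_t$ is $\partial_v\sigma$. The direction $v$ does not affect $S_{\tau-1}$, so the inequality follows.

**Size of the direction.** By (A1) and Lemma 6(3), $\mathbb E_{t-1}|\tilde a_t|^2$ is polynomially bounded. Under $\mathbb P_{t-1}$, the fresh noise $w_t$ ensures ${\rm Cov}(x_t)\succeq I$. The linear part $\Gamma$ of the regression therefore has $|\Gamma|^2\le\mathbb E_{t-1}|\tilde a_t|^2$. Its intercept $\mathbb E_{t-1}\tilde a_t-\Gamma\,\mathbb E_{t-1}x_t$ is also polynomially bounded, and vanishes in a centered task. ∎

### B.2 Choosing where the shadow starts

Call $\theta$ *unfinished* if $H_M>\gamma$. Otherwise, $S_M\ge1-\gamma$. For an unfinished policy, let the frontier $t_*$ be the first time with $H_{t_*}>\gamma$. Let $s_*$ be the first reward time at or after $t_*$.

**Lemma 8.** *At every unfinished $\theta$, there is a polynomially bounded $v$ with $\partial_vJ_0\ge\gamma S_{s_*}/32$. More precisely:*

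1. *If $S_{s_*}<1/2$, the direction of Lemma 7 with $\tau=t_*$ has $\mathcal C_s\le1/64$ and $\partial_vS_s\ge S_s/4$ for all $s\ge s_*$.*
2. *If $S_{s_*}\ge1/2$, some choice of $\tau$ gives $\partial_vJ_0\ge\gamma/32$.*

*Proof.* Rewards before $\tau$ are unaffected by $v$.

In the first case, $\ell_{t_*-1}\le\gamma$, so $\mathcal C_s\le8\Lambda^7\gamma+\beta M/8\le1/64$. For $s\ge s_*$, we have $(S_s/S_{t_*-1})^2\le e^{2\gamma}/4\le1/3$. Lemma 7 gives $\partial_v\log S_s\ge\frac13-\frac1{16}\ge\frac14$.

In the second case, let $j$ minimize $H_t-\beta t$ over $0\le t<t_*$, and take $\tau=j+1$. Minimality gives
$$H_j\le\beta M\le\gamma/2,\qquad\ell_j\le\beta,\qquad H_s-H_j\ge\beta(s-j)\quad\text{for }j<s<t_* .$$
By Lemma 7 and (2), for all $s>j$,
$$4\mathcal C_s\le32\Lambda^7\beta+\tfrac\beta2(s-j)\le\gamma/8 .$$
Now use $\frac12(1-e^{-2x})\ge x/2$ for $0\le x\le1/2$. For $j<s<t_*$, we get $\partial_v\log S_s\ge-32\Lambda^7\beta$. For $s\ge t_*$, we have $H_s-H_j\ge\gamma/2$, so $\partial_v\log S_s\ge\gamma/8$. Summing over reward times,
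$$\partial_vJ_0\ge\gamma/16-32\Lambda^7\beta M\ge\gamma/32 .\qquad∎$$

Lemma 8 proves Theorem 1(a).

## C Large gains shrink

The bounds above weaken as $|\theta|$ grows, and our algorithm has no projection. We next show that the gradient itself keeps the parameters bounded.

**Lemma 9.** *Let $p$ and $r$ be unit left and right singular vectors of $\theta_t$ with singular value $\varsigma\ge R^7$. Let $s\ge t$. If $H_s\le R$, or if the task is centered, then*
$$p^T(\nabla_{\theta_t}\log S_s)\,r\le-\frac1{2\varsigma}.$$

*Proof.* Write $\|\cdot\|_2$ for the $L^2(\mathbb P_s)$ norm. In either case, Lemma 6 gives $\|y_t\|_2\le R^2$ and $\|\omega\|_2\le R$. The mean control $\bar u=\theta_t\phi_t=u_t-\xi_t$ then has $\|\bar u\|_2\le2R^2$. Put $Y=r^T\phi_t=p^T\bar u/\varsigma$, so that $\|Y\|_2\le2R^2/\varsigma$. The quantity to be bounded is $\mathbb E_s[Y\,p^T\xi_t]$.

Let $r_0$ be the last coordinate of $r$, and define $k\in\mathbb R^n$ by $(k,0)=r-r_0\mathbb E_s\phi_t$. Then $|k|\le2R^2$ and $K_tk=\varsigma p-r_0\mathbb E_s\bar u$.

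Let $\partial$ differentiate in $x_t$ along $k$, with the other coordinates of $y_{1:s}$ fixed. Then $\partial Y=1-r_0\mathbb E_sY$. Also, $\partial\mathcal E_s=-\varsigma\,p^T\xi_t+Z$, where
$$Z=k^Tw_t+r_0(\mathbb E_s\bar u)^T\xi_t-\mathbf 1_{t<s}(A_tk)^Tw_{t+1}+(k,0)^TQ_ty_t .$$
We have $\|Z\|_2\le(6+2\Lambda)R^3\le R^4$.

Under $\mathbb P_s$, the density of $y_{1:s}$ is proportional to $e^{-\mathcal E_s}$. Integration by parts gives $\mathbb E_s[Y\partial\mathcal E_s]=\partial Y$. Therefore
$$\varsigma\,\mathbb E_s[Y\,p^T\xi_t]=-1+r_0\mathbb E_sY+\mathbb E_s[YZ]\le-1+4R^6/\varsigma\le-\tfrac12 .\qquad∎$$

Let $\Psi(\theta)$ be half the squared distance from $\theta$ to the convex set $\{\max_t\|\theta_t\|\le R^7\}$. Its gradient is 1-Lipschitz. In terms of the singular value decomposition of $\theta_t$,
$$\nabla_{\theta_t}\Psi=\sum_i(\varsigma_i-R^7)_+\,p_ir_i^T .\tag{5}$$
Under either hypothesis of Lemma 9, it follows that $\langle\nabla\Psi,\nabla S_s\rangle\le0$. On $\{\Psi\le1\}$ we have $|\theta|\le R^8$, so every polynomially bounded quantity is $R^{O(1)}$ there.

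## D Convergence of sampled updates

**Lemma 10.** *Let $\theta^{k+1}=\theta^k+\eta g^k$, where $g^k$ has conditional mean $\nabla F(\theta^k)$. Suppose that $\nabla^2F$ and each fixed conditional moment of $g^k$ are polynomially bounded. Suppose that $\Psi(\theta^0)\le1/2$ and $\sup F\le F(\theta^0)+R$. Finally, suppose there is $a\ge1$ such that, on $\Omega=\{\Psi\le1,\ F\ge F(\theta^0)-1\}$,*
$$\langle\nabla\Psi,\nabla F\rangle\le R^{-2a-6},\qquad\text{and}\qquad|\nabla F|\ge R^{-a}\ \text{ at unfinished points.}$$
*Set $\eta=R^{-2a-C}$ for a large absolute constant $C$, and set $N=\lceil R^{2a+3}/\eta\rceil$. With probability at least $1-1/R$, both of the following hold.*

1. *For all $i\le k\le N$, we have $F(\theta^k)\ge F(\theta^i)-1/R$ and $\Psi(\theta^k)\le\Psi(\theta^0)+1/R$.*
2. *At most $N/R$ of $\theta^0,\dots,\theta^{N-1}$ are unfinished.*

*Proof.* Let $N'$ be the minimum of $N$ and the first exit time from $\Omega$. For $k\le N'$, Taylor's theorem gives
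$$F(\theta^k)=F(\theta^0)+\eta\sum_{i<k}|\nabla F(\theta^i)|^2+E_k,$$
$$\Psi(\theta^k)=\Psi(\theta^0)+\eta\sum_{i<k}\langle\nabla\Psi,\nabla F\rangle(\theta^i)+E_k' .$$
Each of $E_k$ and $E'_k$ is a martingale plus a sum of Taylor remainders. The stopped martingales have second moments at most $N\eta^2R^{O(1)}$. The $i$-th remainder is at most $\eta^2|g^i|^2(R+|\theta^i|+|g^i|)^{O(1)}$ in absolute value. So the absolute values of the remainders have expected sum at most $N\eta^2R^{O(1)}$.

We have $N\eta^2\le2R^{3-C}$. For $C$ large, Doob's and Markov's inequalities show that $|E_k|,|E_k'|\le R^{-2}$ for all $k\le N'$, with probability at least $1-1/R$.

On this event, the drift of $\Psi$ totals at most $2R^{-3}$, so item 1 holds up to time $N'$. In particular $\theta^{N'}\in\Omega$, which forces $N'=N$. Also, $\eta\sum_{i<N}|\nabla F(\theta^i)|^2\le2R$. The number of unfinished iterates is therefore at most $2R^{2a+1}/\eta\le N/R$. ∎

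## E Convergence times with temporally sparse rewards

### E.1 A single reward: proof of Theorem 1(b)

Here $G=\chi_M$, so parameters change only after a success. This proves the first claim.

For the second, we allow any starting point with $\Psi(\theta^0)\le1/2$ and $H_M(\theta^0)\le R-1$. By Lemma 6(2), this includes $\theta^0=0$. Index the iterates by successes. The update direction is then $\psi_M$ sampled from $\mathbb P_M$, whose mean is $\nabla F$ for $F=\log S_M\le0$.

We check the hypotheses of Lemma 10. Lemma 6(3) supplies the moment and Hessian bounds. On $\Omega$ we have $H_M\le R$, so $\langle\nabla\Psi,\nabla F\rangle\le0$. Lemma 8 with $\mathcal T=\{M\}$ gives $|\nabla F|\ge R^{-O(1)}$ at unfinished points of $\Omega$. So Lemma 10 applies with $a=O(1)$. Let $N_0=R^{O(1)}$ be its number of updates.

While the iterates remain in $\Omega$, each success takes at most $e/S_M(\theta^0)$ episodes in expectation. We apply Markov's inequality to the total waiting time before exit. With probability at least $1-2/R$, the run then takes at most $eRN_0/S_M(\theta^0)$ episodes and satisfies both items of Lemma 10. By item 2, some iterate has $H_M\le\gamma$. By item 1,
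$$H_M(\theta^{N_0})\le\gamma+1/R\le\epsilon,\qquad\Psi(\theta^{N_0})\le\Psi(\theta^0)+1/R .\tag{6}$$
This proves the claim. ∎

In a centered task, neither $v$ nor $\nabla\Psi$ has a bias component. All of our estimates therefore remain valid when only the $K_t$ are trained.

### E.2 The entropy exponent: proof of Theorem 2

**Part (a).** The parameters stay at zero until the first reward. At $\theta=0$, the error $x_\Delta$ is a centered Gaussian with covariance $\Sigma\succeq A^{\Delta-1}(A^{\Delta-1})^T$. By Weyl's inequality, the product of the $k$ largest singular values of a matrix is at least the product of its $k$ largest eigenvalue moduli. Hence $\det(I+\Sigma)\ge e^{2h(\Delta-1)}$. Since $e^h\le\Lambda^n$,
$$S_\Delta(0)\le\det\Big(I+\frac{\Sigma}{\Lambda R}\Big)^{-1/2}\le(\Lambda R)^{n/2}e^{-h(\Delta-1)}\le R^ne^{-h\Delta}.$$
A union bound finishes the proof.

**Part (b).** We first bound from below the probability of surviving $\Delta$ steps with zero gains. Starting from $x$, the state after $L$ such steps is Gaussian with mean $A^Lx$ and covariance
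$$\Sigma_L=\sum_{t=0}^{L-1}A^t(I+BB^T)(A^t)^T .$$
Let $\Pi$ be the spectral projection of $A$ onto its eigenvalues of modulus greater than one, and let $W=A^L\Pi+I-\Pi$. Then $|\det W|=e^{hL}$. For $0\le t<L$, the matrix $W^{-1}A^t=A^{t-L}\Pi+A^t(I-\Pi)$ has norm at most a plant-dependent constant times $L^n$. Thus $\det\Sigma_L\le e^{2hL+o(L)}$.

We also have $\Sigma_L\succeq I$ and $\Sigma_L\succeq A^{L-1}(A^{L-1})^T$. So for $x,x'$ in the unit ball,
$$|\Sigma_L^{-1/2}(x'-A^Lx)|\le1+\|A\| .$$
Integrating the Gaussian density, we can fix $L=L(A,B,\delta)$ with the following property. From any point of the unit ball, the state is back in that ball after $L$ steps with probability at least $2e^{-(h+\delta)L}$.

The probability of termination during these steps is at most $\frac1{2R}\sum\mathbb E|y_t|^2$. For $R\ge R_0$, this is at most $e^{-(h+\delta)L}$. Concatenate $\lceil\Delta/L\rceil$ such windows, formally extending the task with $Q_t=I/R$ if needed. The probability of surviving $\Delta$ steps from the unit ball is then at least $e^{-(h+\delta)(\Delta+L)}$.

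Now suppose the earlier stages ended as in (6). The gains of the next block are still zero. Given survival so far, the state entering that block is a centered Gaussian. Its covariance lies between $I$ and $RI$, by the first display in the proof of Lemma 7. It is therefore in the unit ball with probability at least an $n$-dependent constant times $R^{-n/2}$. After enlarging $R_0$, the new stage starts with success probability at least
$$R^{-n}e^{-(h+\delta)\Delta}\ge e^{-(R-1)} .$$
The last inequality uses $h\le n\log\Lambda$ and (A2).

The stage also starts with $\Psi\le M/R\le1/2$. Both assumptions persist at a shorter horizon, so Appendix E.1 applies to this stage. There are at most $M$ stages. The total failure probability is at most $2M/R\le\epsilon$, and the episode counts sum to the stated bound.

**Part (c).** Take $F=J_0$. The task is centered, so $\langle\nabla\Psi,\nabla F\rangle\le0$. On $\{\Psi\le1\}$, Lemma 6(3) gives
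$$\ell_t=\tfrac12\log\det\big(I+{\rm Cov}_{t-1}(z_t)\big)=O(D\log R).$$
Since $s_*-t_*<\Delta$, we get $S_{s_*}\ge R^{-O(D\Delta)}$. By Lemma 8, Lemma 10 applies with $a=O(D\Delta)$. The expected fraction of unfinished iterates is at most $2/R$, and every other iterate fails with probability at most $\gamma$. The expected fraction of failures is thus at most $\gamma+2/R\le\epsilon$. ∎

### E.3 Arbitrary exploration: proof of Theorem 3

Fix a policy that is independent of the plant. Given the episode's history through $u_t$, and given $w_{t+1}$, the vector $\lambda O_tx_t$ is uniform on the sphere of radius $\lambda|x_t|$.

Newton's shell theorem states that the mean of $|x+d|^{2-n}$ over the sphere $|x|=r$ is $\max(r,|d|)^{2-n}$. Whatever control is applied, it follows that
$$\mathbb E|x_{t+1}|^{2-n}\le\lambda^{2-n}\,\mathbb E|x_t|^{2-n}.$$
Put $k=(n-2)/2$. Then $\mathbb E|x_1|^{-2k}=2^{-k}/\Gamma(k+1)$, and $e^{-r^2/(2R)}\le(2kR/e)^kr^{-2k}$ for all $r>0$. Using $\Gamma(k+1)\ge(k/e)^k$,
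$$\mathbb P(\chi_\Delta=1)\le\mathbb E\,e^{-|x_\Delta|^2/(2R)}\le R^k\lambda^{-2k(\Delta-1)} .$$
Take a union bound over the first $N$ policies that the learner would use if it were never rewarded. ∎

## F Analysis of the implicit curriculum

### F.1 Proof of Theorem 4

We apply Lemma 10 with $F=J$. The moment and Hessian bounds come from Lemma 6(3). Also, $J\le M$ and $J(0)\ge-\alpha Mm/2\ge-1$. It remains to check the two gradient conditions on $\{\Psi\le1\}$.

On that set, $|\nabla U_{s+1}|\le R^{O(1)}S_s$, and the directions of Lemma 8 have $|v|\le R^{O(1)}$. These bounds do not depend on $\alpha$. We can therefore choose $C_1$ so that $\alpha=R^{-C_1}$ satisfies, for all $s\ge0$,
$$\alpha\le\frac{\gamma}{64},\qquad\frac\alpha2|\partial_vU_{s+1}|\le\frac{\gamma S_s}{64M},\qquad\frac\alpha2|\nabla U_{s+1}|\le\frac{S_s}{2R^8}.\tag{7}$$

**Unfinished policies have large gradients.** Every step is rewarded, so $s_*=t_*$. If $S_{t_*}\ge1/2$, then Lemma 8(2) and (7) give $\partial_vJ\ge\gamma/64\ge\alpha$.

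Suppose instead that $S_{t_*}<1/2$, and use the direction of Lemma 8(1). Terms of $J$ before $t_*$ are unaffected. For $s\ge t_*$, (7) gives $\partial_v(S_s-\frac\alpha2U_{s+1})\ge0$. Hence
$$\partial_vJ\ge-\frac\alpha2\,\partial_vU_{t_*}.$$

Write $\mathbb E$ for $\mathbb E_{t_*-1}$, and put $\bar u=\theta_{t_*}\phi_{t_*}$ and $\bar u^*=K^*_{t_*}x_{t_*}$. The shadow starts at $t_*$, so
$$v_{t_*}\phi_{t_*}=(\bar u^*-\bar u)+\mathbb E(\bar u^*-\bar u).$$
Since $U_{t_*}=S_{t_*-1}(m+\mathbb E|\bar u|^2)$, Young's inequality gives
$$-\tfrac12\partial_vU_{t_*}=S_{t_*-1}\Big(\mathbb E[\bar u^T(\bar u-\bar u^*)]+(\mathbb E\bar u)^T\mathbb E(\bar u-\bar u^*)\Big)\ge S_{t_*-1}\Big(\tfrac12\mathbb E|\bar u|^2-\mathbb E|\bar u^*|^2\Big).$$

By Jensen's inequality, $\mathbb E|z_{t_*}|^2\ge2\ell_{t_*}\ge2(\log2-\gamma)\ge1$. Together with $\mathcal C_{t_*}\le1/64$, this yields
$$\mathbb E|x_{t_*}|^2+m+\mathbb E|\bar u|^2\ge R,\qquad\mathbb E|x_{t_*}|^2+m+\mathbb E|\bar u^*|^2\le R/64 .$$
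So $\frac12\mathbb E|\bar u|^2-\mathbb E|\bar u^*|^2\ge R/2-R/64$. As $S_{t_*-1}\ge1/2$, we again have $\partial_vJ\ge\alpha$.

In both cases, $|\nabla J|\ge\alpha/|v|\ge R^{-a}$ for an absolute constant $a$.

**The parameters stay bounded.** Let $(p,r,\varsigma)$ be a singular triple of $\theta_t$ with $R^7<\varsigma\le R^8$. Let $\partial$ differentiate in $\theta_t$ along $pr^T$. Then
$$\partial J=-\frac\alpha2\,\partial U_t+\sum_{s\ge t}\partial\Big(S_s-\frac\alpha2U_{s+1}\Big).$$
The first term is nonpositive, since $\partial U_t=2\varsigma S_{t-1}\mathbb E_{t-1}(r^T\phi_t)^2\ge0$. A summand with $H_s\le R$ is nonpositive by Lemma 9 and (7). A summand with $H_s>R$ is at most $e^{-R}R^{O(1)}$ by Lemma 6(3). By (5),
$$\langle\nabla\Psi,\nabla J\rangle\le e^{-R}R^{O(1)}\le R^{-2a-6},$$
once $C_0$ is large enough.

Lemma 10 now applies and determines $C_2$ and $C_3$. As in Appendix E.2, the expected fraction of failed episodes is at most $\gamma+2/R\le\epsilon$. ∎

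### F.2 Proof of Corollary 5

Compare the laws of the entire observed training history under the linear and the perturbed plant. A transition out of step $t$ is observed only if $\chi_t=1$. The two Gaussian transition kernels have relative entropy $|\nu_t(y_t)|^2/2$. For every policy,
$$\mathbb E[\chi_t|y_t|^4]\le\sup_{r\ge0}r^4e^{-r^2/(2\Lambda R)}\le4\Lambda^2R^2 .$$
By the chain rule, the relative entropy of the two histories is at most $2NM\Lambda^2R^{2-2C_4}$. For $C_4$ large, Pinsker's inequality bounds their total variation distance by $1/R$. The expected fraction of failures on the perturbed plant is therefore at most $\gamma+3/R\le\epsilon$. ∎
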